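# Softmax Attention Beyond the Infinite-Prompt Limit: Convergence, Exact Risk and Time Scales of Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Boursier and Boyer (2025) showed that gradient flow on a softmax attention layer with prompts of length $L$ reaches the risk of the infinite-prompt flow up to an $o(1)$ term. They deduced asymptotic Bayes optimality for in-context linear regression. Their theorems give neither a rate nor convergence of the parameters at fixed $L$. For general in-context problems, we replace the $o(1)$ term by an explicit power of $L$ under a Łojasiewicz inequality of arbitrary exponent. For linear regression with any covariance and noise level, we prove under weaker hypotheses than theirs that the flow converges, for every large $L$, to the global minimizer of the finite-prompt risk, which is unique up to sign. Its excess risk is $(C_\star+o(1))/L$, with $C_\star$ in closed form. The limits in training time and prompt length do not commute. We describe the trajectory on all intermediate time scales and find the exact exponent of the time at which the infinite-prompt approximation fails.

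## 1. Introduction

On an infinite Gaussian prompt, softmax attention is a linear map of the query (Castin et al., 2025). Boursier and Boyer (2025) used the infinite-prompt limit to study training. Write $\mathcal R_L$ for the risk at prompt length $L$ and $\theta_L(t)$ for its gradient flow. They proved that

$$\lim_{t\to\infty}\mathcal R_L(\theta_L(t))\le\lim_{t\to\infty}\mathcal R_\infty(\theta_\infty(t))+o(1),\tag{1}$$

and that the limit on the right is the Bayes risk in linear regression.

Their argument compares the two flows on a bounded time interval, so it does not determine what the layer eventually learns. In linear regression there are two obstacles to going further. First, the minimizers of $\mathcal R_\infty$ form a noncompact curve, along which the finite-prompt flow can drift. Second, the attention weights can be heavy-tailed at the point where the flow reaches this curve, and then $\mathcal R_L$ has no expansion in $1/L$.

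**Contributions.**

- **A rate for general in-context learning.** Under additional regularity assumptions, the error in (1) is $O(L^{-\gamma})$ for an explicit $\gamma$. It is $O(1/L)$ for bounded tokens and the square loss (Theorem 1).
- **Global convergence and exact risk in linear regression.** Our main result, Theorem 2, shows that $\theta_L(t)$ converges and that
$$\lim_{t\to\infty}\mathcal R_L(\theta_L(t))=\min_\theta\mathcal R_L(\theta)=\text{Bayes risk}+\frac{C_\star+o(1)}{L}.$$
It covers the initializations of Boursier and Boyer at every scale. In dimension $d\ge2$, it also covers small generic initializations with no block structure.
- **Time scales.** Theorem 3 gives the limit of the parameters at times $L^\gamma$, $0<\gamma<1$, and at times proportional to $L$.

**Related works.** Zhang et al. (2024) analyzed gradient flow for linear attention, and we use their conservation law. Chen et al. (2024) proved convergence and optimality results for softmax attention with several heads and separate keys and queries. They require isotropic covariates, a decomposable initialization and $d/L=\Theta(1)$. Expressing the risk through moments of the attention weights by Gaussian integration by parts follows their approach.

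Maulen-Soto and Boyer (2026) obtained convergence at fixed $L$ for rank-one attention performing PCA. Their limiting minimizers are nondegenerate, so no drift occurs. Goel et al. (2026) proved fast rates for a single regression task, using a preconditioned algorithm that fixes the scale of the scores. Here that scale is selected by plain gradient flow.

At fixed weights, long-prompt rates were studied by Bohbot et al. (2025), and sharp exponents for Gaussian tokens by Yang (2026). The mechanism behind such exponents is that of the random energy model (Derrida, 1981; Ben Arous et al., 2005). We do not claim the static exponent below as new; our contribution is its effect on training.

Slow motion along a manifold of minimizers is classical (Fenichel, 1979), and was studied for weight decay by Boursier et al. (2025). Those results concern regular perturbations, whereas the order in $L$ of our perturbation varies along the manifold.

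**Outline.** Section 2 sets up the model, and Section 3 compares finite and infinite prompts at fixed weights. Sections 4 and 5 treat general in-context learning and linear regression. Complete proofs are in the appendix.

## 2. Measure-based view of attention

For a probability measure $\mu$ on $\mathbb R^n$ and parameters $\theta=(U,V)$, define

$$T^{U,V}[\mu](z)=\frac{\int e^{z'^\top Uz}\,Vz'\,d\mu(z')}{\int e^{z'^\top Uz}\,d\mu(z')}.$$

A task is a random measure $\mu$. Given $\mu$, the tokens $z_i=(x_i,y_i)$, $i\le L$, and the pair $(x_{\rm q},y_{\rm q})$ are independent with law $\mu$. Set $z_{\rm q}=(x_{\rm q},0)$, $\hat\mu_L=\frac1L\sum_i\delta_{z_i}$ and $\hat\mu_\infty=\mu$. For $L\le\infty$ and a loss $\ell\ge0$, the risk and the flow are

$$\mathcal R_L(\theta)=\mathbb E\,\ell\big(T^{U,V}[\hat\mu_L](z_{\rm q}),y_{\rm q}\big),\qquad \dot\theta_L=-\nabla\mathcal R_L(\theta_L),\quad\theta_L(0)=\theta_0 .$$

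All risks below are nonnegative and $C^2$, so the flows exist for all $t\ge0$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. Constants $C$ may change from line to line and never depend on $L$ or $t$.

## 3. Concentration of softmax attention

**Assumption 1.** Almost surely, $\int e^{h^\top z}d\mu(z)\le e^{\sigma_\mu^2|h|^2/2}$ for all $h$, so that $\mu$ is centered. The variable $\sigma_\mu\ge1$ has moments of all orders, and $\mathbb E\exp(\kappa\sigma_\mu^2|z_{\rm q}|^2)<\infty$ for some $\kappa>0$. The loss is $C^3$ in its first argument, and its derivatives of orders $0$ to $3$ grow at most polynomially in both arguments.

**Proposition 1 (Risk and gradient).** *Under Assumption 1, let $K$ be a compact set of parameters, and let $\gamma\in(0,1]$ satisfy $2\gamma\max_K\|U\|^2<\kappa$. Then*
$$\sup_K\big(|\mathcal R_L-\mathcal R_\infty|+|\nabla\mathcal R_L-\nabla\mathcal R_\infty|\big)\le CL^{-\gamma}.$$

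**Sketch of proof.** Attention is a self-normalized importance sampler, whose bias and variance are both of order $1/L$ (see Agapiou et al., 2017). We interpolate between this estimate and a moment bound that is uniform in $L$. ∎

Gaussian prompts allow exact formulas. Let $g_1,\dots,g_L$ be independent standard Gaussians and $p=\operatorname{softmax}(\sqrt s\,g)$. Define

$$P_j=\sum_ip_i^j,\qquad q_L(s)=\mathbb EP_2,\qquad k_L(s)=\mathbb E[P_3-P_2^2].$$

Note that $0\le k_L\le q_L\le1$.

**Proposition 2 (Gaussian prompts).** *Let $G_i\sim\mathcal N(0,I_n)$ be independent, let $h,\nu\in\mathbb R^n$, and put $f=\nu^\top h$. The output $\hat y=\sum_ie^{h^\top G_i}\nu^\top G_i/\sum_ie^{h^\top G_i}$ satisfies*
$$\mathbb E\hat y=(1-q_L)f,\qquad\mathbb E\hat y^2=q_L|\nu|^2+(1-q_L-6k_L)f^2,\tag{2}$$
*where $q_L,k_L$ are evaluated at $|h|^2$. Moreover:*

*(i) $q_L,k_L$ are smooth on $[0,\infty)$, and $|q_L^{(j)}|+|k_L^{(j)}|\le C_j\,q_L$ for every $j$.*

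*(ii) $q_L(s)\le CL^{-\gamma}e^{\gamma(1+\gamma)s/2}$ for all $s\ge0$ and $\gamma\in[0,1]$.*

*(iii) Uniformly for $s\le\frac18\ln L$, we have $q_L(s)=(1+o(1))e^s/L$ and $k_L(s)=o(1/L)$.*

*(iv) The function $v_L=q_L+s(q_L-6k_L)$ is nonnegative. For fixed $\gamma\in(0,1]$ and $s_L=\frac{2\ln L}{2\gamma+1}$, its minimum on $[s_L,s_L+1]$ is at least $L^{-\gamma^2/(2\gamma+1)-o(1)}$.*

Item (i) controls derivatives of every order by $q_L$ itself, even when the weights are heavy-tailed.

## 4. General in-context learning

A function $R$ satisfies the *Łojasiewicz inequality* at $\bar\theta$ if $|R-R(\bar\theta)|^\beta\le C_0|\nabla R|$ near $\bar\theta$, for some $\beta\in(0,1)$ and $C_0>0$. Real analytic functions satisfy it everywhere, and their bounded gradient trajectories converge to critical points (Łojasiewicz, 1984).

**Theorem 1.** *Let Assumption 1 hold. Suppose that $\theta_\infty(t)$ has a cluster point $(\bar U,\bar V)$ as $t\to\infty$, at which $\mathcal R_\infty$ satisfies the Łojasiewicz inequality. Then, for every $\gamma\in(0,1]$ with $2\gamma\|\bar U\|^2<\kappa$ and all large $L$,*
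$$\lim_{t\to\infty}\mathcal R_L(\theta_L(t))\le\lim_{t\to\infty}\mathcal R_\infty(\theta_\infty(t))+CL^{-\gamma}.$$
*For the square loss, the Łojasiewicz inequality is automatic if the tasks are Gaussian. It is also automatic if $\sigma_\mu$ and $z_{\rm q}$ are bounded, and in that case one may take $\gamma=1$.*

**Sketch of proof.** We follow the finite-prompt flow until $|\nabla\mathcal R_\infty|$ is comparable to the perturbation. Łojasiewicz's length estimate keeps the flow near the cluster point up to that time. ∎

The exponent $\gamma$ does not depend on $\beta$, so no Polyak–Łojasiewicz condition is needed. If $\sigma_\mu\le\bar\sigma$ and the query is $1$-sub-Gaussian, the condition on $\gamma$ becomes $4\gamma\bar\sigma^2\|\bar U\|^2<1$.

## 5. In-context linear regression

Fix $d\ge1$, $\Sigma\succ0$ and $\sigma\ge0$, and consider

$$w\sim\mathcal N(0,I_d),\qquad x_i\sim\mathcal N(0,\Sigma),\qquad y_i=w^\top x_i+\sigma\varepsilon_i,\qquad\varepsilon_i\sim\mathcal N(0,1),$$

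with loss $\ell(\hat z,y)=\frac12(\hat z_{d+1}-y)^2$. The exponential moment in Assumption 1 is infinite for this model, so we rely on Proposition 2.

Only the first $d$ columns $\binom{A}{c^\top}$ of $U$ and the last row $(a^\top,b)$ of $V$ affect the risk. From now on, $\theta=(A,c,a,b)$. The excess risk is $\mathcal E_L=\mathcal R_L-\sigma^2/2$, and we set

$$\tau=\operatorname{tr}\Sigma,\qquad S=\tau+\sigma^2,\qquad\chi=\operatorname{tr}\Sigma^{-2}.$$

The function $\mathcal E_\infty$ vanishes on the curve

$$\vartheta(u)=\big(\Sigma^{-1}/\sqrt u,\ 0,\ 0,\ \sqrt u\big),\qquad u>0.$$

Let $\mathcal B$ be the set of initializations from which $\theta_\infty(t)$ converges to a point $\vartheta(u_0)$ of this curve. The risks are even in $\theta$, so results for $\mathcal B$ carry over to $-\mathcal B$. The value $u_0$ is the positive solution of

$$u_0-\chi/u_0=\Delta(\theta_0),\qquad\text{where }\Delta(\theta)=|a|^2+b^2-|A|^2-|c|^2 .$$

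**Proposition 3 (Initializations).** *The set $\mathcal B\cup-\mathcal B$ is open and contains:*

*(a) every $\theta_0$ with $a=c=0$, $b>0$ and $A+A^\top\succeq0$;*

*(b) if $d\ge2$, the points $\alpha\bar\theta$ for almost every $\bar\theta$ and all $0<\alpha<\alpha_0(\bar\theta)$;*

*(c) if $d\ge2$, almost every $\theta_0$ whose infinite-prompt trajectory is bounded.*

The regression theorem of Boursier and Boyer takes $\sigma=0$, $a=c=0$, $A\succeq0$ and $b=|A|$ small. This is a special case of (a), with $u_0=\sqrt\chi$. The boundedness in (c) is the trajectory hypothesis of their general theorem.

For $u>2$, define

$$F(u)=\frac12\Big(\frac u{u-2}\Big)^{d/2+1}\big(S(u-2)+\tau\big),\qquad u_\star=2+\frac{d+\sqrt{d^2+4(d+2)\tau/S}}2 .$$

The point $u_\star$ is the unique minimizer of $F$.

**Theorem 2.** *(i) For all large $L$, the risk $\mathcal R_L$ has exactly two global minimizers $\pm\theta_L^\star$. They satisfy $a=c=0$, and $\theta_L^\star\to\vartheta(u_\star)$.*

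*(ii) For every $\theta_0\in\mathcal B$, there are $C$ and $L_0$ such that*
$$|\theta_L(t)-\theta_L^\star|\le Ce^{-t/(CL)}\qquad\text{for all }L\ge L_0\text{ and }t\ge0 .$$

*(iii) For such $\theta_0$,*
$$\lim_{t\to\infty}\mathcal R_L(\theta_L(t))=\min\mathcal R_L=\frac{\sigma^2}2+\frac{F(u_\star)+o(1)}L .$$

**Sketch of proof.** We use the conserved quantity $\Delta$ as a coordinate along the curve and minimize out the other coordinates. The resulting function of $u$ is asymptotic to $F/L$ for $u>2$. For $u\le2$ there is no such expansion. However, the risk on the curve is a power of $u$ times a Laplace transform, and log-convexity rules out critical points in this region. A Lyapunov function then gives convergence, and a variance bound excludes minimizers elsewhere. ∎

In particular,

$$\lim_{t\to\infty}\lim_{L\to\infty}\theta_L(t)=\vartheta(u_0),\qquad\lim_{L\to\infty}\lim_{t\to\infty}\theta_L(t)=\vartheta(u_\star).$$

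The next theorem describes the passage from one limit to the other. Let

$$\Gamma(u)=\min\Big\{1,\frac{\sqrt{1+4u}-1}2\Big\}.$$

**Theorem 3.** *Let $\theta_0\in\mathcal B$. The following hold as $L\to\infty$.*

*(i) For fixed $\gamma\in(0,1)$,*
$$\theta_L(L^\gamma)\to\vartheta\big(\max\{u_0,\gamma(1+\gamma)\}\big),\qquad\mathcal E_L(\theta_L(L^\gamma))=L^{-\max\{\Gamma(u_0),\gamma\}+o(1)}.$$

*(ii) For fixed $s>0$, we have $\theta_L(sL)\to\vartheta(\bar u(s))$, where $\bar u:(0,\infty)\to(2,\infty)$ solves*
$$\bar u'=-\frac{4\bar u^3}{\bar u^2+\chi}F'(\bar u),\qquad\bar u(0^+)=\max\{u_0,2\}.\tag{3}$$

*(iii) If $\gamma<\Gamma(u_0)$, then $\sup_{t\le L^\gamma}|\theta_L(t)-\theta_\infty(t)|\to0$. If $\gamma>\Gamma(u_0)$ and $u_0\ne u_\star$, this supremum stays bounded away from zero.*

For example, take $\Sigma=I_2$, $\sigma=0$ and the initialization of Boursier and Boyer. The flow first stalls at $u_0=\sqrt2$, with excess risk about $L^{-0.79}$. It leaves at a time about $L^{0.79}$. It ends near $u_\star=3+\sqrt5$, with excess risk about $11.09/L$.

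**Remark (Degenerate covariance).** If $\Sigma\neq0$ is singular, the risk depends only on $b$ and the orthogonal compressions of $A,c,a$ to the range of $\Sigma$. The other components do not move. The results then hold for the compressed parameters, with $d$ replaced by the rank.

## 6. Conclusion

In linear regression, the infinite-prompt model describes training up to time $L^{\Gamma(u_0)+o(1)}$. After that time, the finite-prompt error moves the scale of the attention scores to its optimal value, and the layer converges to the best single head.

Our results concern population gradient flow in fixed dimension, and the threshold $L_0$ is not explicit. We do not treat initializations whose infinite-prompt trajectory escapes to infinity.

## References

- S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, A. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statist. Sci.*, 2017.
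- B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
- G. Ben Arous, L. Bogachev, S. Molchanov. Limit theorems for sums of random exponentials. *Probab. Theory Related Fields*, 2005.
- L. Bohbot, C. Letrouit, G. Peyré, F.-X. Vialard. Token sample complexity of attention. Preprint, 2025.
- E. Boursier, C. Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. arXiv:2512.11784, 2025.
- E. Boursier, S. Pesme, R.-A. Dragomir. A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation. arXiv:2505.20172, 2025.
- V. Castin, P. Ablin, J. A. Carrillo, G. Peyré. A unified perspective on the dynamics of deep transformers. arXiv:2501.18322, 2025.
- S. Chen, H. Sheen, T. Wang, Z. Yang. Training dynamics of multi-head softmax attention for in-context learning: emergence, convergence, and optimality. arXiv:2402.19442, 2024.
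- B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
- N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations*, 1979.
- G. Goel, M. Soltanolkotabi, P. Bartlett. Training dynamics of softmax self-attention: fast global convergence via preconditioning. arXiv:2603.01514, 2026.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.
- R. Maulen-Soto, C. Boyer. Attention-based PCA. arXiv:2605.18315, 2026.
- N. Yang. Gaussian self-attention at long contexts: sharp rates, score rank, and causal masks. arXiv:2611.40895, 2026.
- R. Zhang, S. Frei, P. Bartlett. Trained transformers learn linear models in-context. *JMLR*, 2024.

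# Appendix

## A. Proofs of Section 3

### A.1 Proof of Proposition 1

Condition on $(\mu,z_{\rm q},y_{\rm q})$. Let $h=Uz_{\rm q}$, and let $p_i$ be the attention weights. The symbol $\Pi$ denotes a bound of the form $C(\sigma_\mu+|z_{\rm q}|+|y_{\rm q}|)^C$, uniform on $K$. Define

$$X_i=\frac{e^{h^\top z_i}}{\mathbb Ee^{h^\top z_1}},\qquad\varphi(z)=(z,zz^\top),\qquad\hat M=\sum_ip_i\varphi(z_i),\qquad M=\mathbb E[X_1\varphi(z_1)].$$

Jensen's inequality gives $X_i\le e^{h^\top z_i}$.

**Moments uniform in $L$.** Let $\bar z$ be the mean token. Jensen's inequality also gives $p_1\le L^{-1}e^{h^\top(z_1-\bar z)}$, and $z_1-\bar z$ is $\sigma_\mu$-sub-Gaussian. Put $R=4\sigma_\mu^2|h|$. By Cauchy–Schwarz and the bound $\mathbb Ee^{|z_1|^2/(4\sigma_\mu^2)}\le2^{n/2}$,

$$\mathbb E\sum_ip_i|z_i|^j\le R^j+e^{\sigma_\mu^2|h|^2}\,\mathbb E\big[|z_1|^{2j}\mathbf 1_{|z_1|>R}\big]^{1/2}\le R^j+C_j\sigma_\mu^j .$$

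The same bound holds for $\mathbb E[X_1|z_1|^j]$. Hence $|M|$ and every moment of $|\hat M|$ are at most $\Pi$. These bounds also justify differentiating the risks twice under the expectation.

**Bias and variance.** Let $\rho=\max_K\|U\|$, and choose $2<r_1<r_2<r$ with $r\gamma\rho^2<\kappa$. Set

$$\bar X=\frac1L\sum_iX_i,\qquad N=\frac1L\sum_iX_i(\varphi(z_i)-M),\qquad\epsilon=L^{-1/2}e^{r\sigma_\mu^2|h|^2/2}.$$

Since $\|X_1\|_{L^r}\le e^{r\sigma_\mu^2|h|^2/2}$, the Marcinkiewicz–Zygmund and Hölder inequalities give $\|N\|_{L^{r_2}}+\|\bar X-1\|_{L^{r_2}}\le\Pi\epsilon$. Moreover, $\mathbb EN=0$ and

$$\hat M-M=N+(1-\bar X)(\hat M-M).$$

Hölder's inequality yields first $\|\hat M-M\|_{L^{r_1}}\le\Pi\epsilon$, and then $|\mathbb E\hat M-M|\le\Pi\epsilon^2$.

**Conclusion.** Write $\hat M=(m,Q)$. The loss is $\ell(Vm,y_{\rm q})$. Its gradients in $V$ and $U$ are $\nabla_1\ell\,m^\top$ and $(Q-mm^\top)V^\top\nabla_1\ell\,z_{\rm q}^\top$. Each of the three is a $C^2$ function $\Phi(\hat M)$ with polynomially growing derivatives, and its infinite-prompt counterpart is $\Phi(M)$. Taylor's formula and the two previous steps give

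$$|\mathbb E\Phi(\hat M)-\Phi(M)|\le\Pi\min\{1,\epsilon^2\}\le\Pi L^{-\gamma}e^{r\gamma\rho^2\sigma_\mu^2|z_{\rm q}|^2}.$$

The right side has expectation $O(L^{-\gamma})$ by Hölder's inequality. ∎

### A.2 Proof of Proposition 2

**The identities.** Let $r=\sqrt s$ and $m=\sum_ip_ig_i$. We have $\partial_{g_j}p_i=rp_i(\delta_{ij}-p_j)$ and $\partial_{g_i}m=p_i+rp_i(g_i-m)$. Gaussian integration by parts gives

$$\mathbb Em=r(1-q_L),\qquad\mathbb E\sum_ip_i^2g_i=2r\,\mathbb E[P_2-P_3],\qquad\mathbb E[P_2m]=r\,\mathbb E[P_2+2P_3-3P_2^2],$$

$$\mathbb Em^2=q_L+r\,\mathbb E\Big[m+\sum_ip_i^2g_i-2P_2m\Big]=q_L+s(1-q_L-6k_L).$$

The component $\nu_\perp$ of $\nu$ orthogonal to $h$ contributes a conditionally centered term to $\hat y$, with second moment $q_L|\nu_\perp|^2$. This proves (2). The same formulas show that $v_L=\mathbb E(m-r)^2\ge0$.

**(i)** As functions of the logits,

$$\nabla P_j\cdot\nabla P_l=jl\,(P_{j+l}-P_{j+1}P_l-P_jP_{l+1}+P_2P_jP_l),$$
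$$\textstyle\sum_i\partial_i^2P_j=j\big((j-1)P_j-2jP_{j+1}+(j+1)P_2P_j\big).$$

So the Laplacian preserves the polynomials in $P_2,P_3,\dots$ without constant term, and it acts on them with coefficients independent of $L$. Each monomial lies in $[0,P_2]$. The claim follows by iterating the heat equation $\frac d{ds}\mathbb E\Phi(\sqrt sg)=\frac12\mathbb E\sum_i\partial_i^2\Phi(\sqrt sg)$.

**(ii)** Let $X_i=e^{rg_i-s/2}$, so that $\mathbb EX_i^j=e^{j(j-1)s/2}$, and let $\bar X$ be their average. Then

$$P_2\le4L^{-1-\gamma}\sum_iX_i^{1+\gamma}+\mathbf 1_{\bar X<1/2}.$$

For independent centered variables, $\mathbb E|\sum Y_i|^{1+\gamma}\le2\sum\mathbb E|Y_i|^{1+\gamma}$ (von Bahr and Esseen, 1965). Markov's inequality then gives $\mathbb P(\bar X<1/2)\le CL^{-\gamma}\mathbb EX_1^{1+\gamma}$, which proves (ii).

**(iii)** We have $Le^{-s}P_2=\bar X_2/\bar X^2$, where $\bar X_2=L^{-1}e^{-s}\sum X_i^2$. Both $\bar X$ and $\bar X_2$ have mean one and variance at most $e^{4s}/L\le L^{-1/2}$. The lower-tail bound for nonnegative variables gives

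$$\mathbb P(\bar X<1/2)\le\exp(-Le^{-s}/8),$$

which is smaller than any power of $L$. On this event the ratio is at most $L$. On its complement the ratio is at most $4\bar X_2$, which is uniformly integrable. Thus $Le^{-s}q_L\to1$ uniformly. Finally, $k_L\le\mathbb EP_3\le8e^{3s}L^{-2}+\mathbb P(\bar X<1/2)=o(1/L)$.

**(iv)** Consider the disjoint events

$$E_i=\Big\{X_i\ge4L,\ \sum_{j\ne i}X_j(1+|g_j-r|)<4L\Big\}.$$

The two conditions are independent. The second has probability at least $1/2$, because $\mathbb E[X_j(1+|g_j-r|)]\le2$. For $s\in[s_L,s_L+1]$, the first reads

$$g_i\ge r/2+\ln(4L)/r=(1+\gamma+o(1))r,$$

and has probability $L^{-(1+\gamma)^2/(2\gamma+1)+o(1)}$. On $E_i$ we have $p_i\ge1/2$, so $m-r\ge(g_i-r)/2-1\ge1$ for large $L$. Therefore $v_L\ge L\,\mathbb P(E_1)\ge L^{-\gamma^2/(2\gamma+1)-o(1)}$. ∎

## B. Proof of Theorem 1

Let $\bar\theta$ be the cluster point and $H=\mathcal R_\infty-\mathcal R_\infty(\bar\theta)$. By monotonicity, $H(\theta_\infty(t))\to0$. Choose a closed ball $K$ of radius $r$ around $\bar\theta$ on which the Łojasiewicz inequality holds, $|H|\le1$, and $2\gamma\|U\|^2<\kappa$. Let $\delta=CL^{-\gamma}$ be the bound of Proposition 1 on $K$.

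Fix $t_0$ such that $\theta=\theta_\infty(t_0)$ satisfies

$$|\theta-\bar\theta|+\frac{3C_0}{1-\beta}|H(\theta)|^{1-\beta}<r.\tag{4}$$

Proposition 1 applies on any ball if the exponent is small enough. Grönwall's inequality therefore gives $\theta_L(t_0)\to\theta_\infty(t_0)$, as in Boursier and Boyer (2025). So (4) also holds at $\theta_L(t_0)$ for large $L$.

Let $t_1\ge t_0$ be the first time at which $\theta_L$ reaches $\partial K$, or $H\le0$, or $|\nabla H|\le2\delta$. On $[t_0,t_1)$,

$$-\dot H\ge\tfrac12|\nabla H|^2\ge\tfrac13|\nabla H||\dot\theta_L|\ge\frac{H^\beta|\dot\theta_L|}{3C_0}.$$

The first inequality gives $-\dot H\ge2\delta^2$, so $t_1<\infty$. Integrating the last one bounds the length of the path by the second term in (4), so $\partial K$ is not reached. At time $t_1$, either $H\le0$ or $H\le H^\beta\le2C_0\delta$. Hence

$$\mathcal R_L(\theta_L(t_1))\le\mathcal R_\infty(\bar\theta)+(2C_0+1)\delta,$$

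and the risk can only decrease afterwards.

It remains to check the two special cases. For Gaussian tasks and the square loss, $\mathcal R_\infty$ is a polynomial. If $\sigma_\mu$ and $z_{\rm q}$ are bounded, every $\kappa$ is admissible. The numerator and denominator of $T^{U,V}[\mu](z_{\rm q})$ are then entire in $\theta$ and locally bounded, uniformly in $(\mu,z_{\rm q})$. The denominator is at least one for real $\theta$. So the ratio is holomorphic and bounded on a common complex neighborhood of $\bar\theta$, and $\mathcal R_\infty$ is analytic. ∎

## C. Proofs of Section 5

### C.1 Preliminaries

**Formulas for the risk.** Write $x=x_{\rm q}$, $Y=w^\top x$ and $|v|_\Sigma^2=v^\top\Sigma v$. Given $(w,x)$, the prediction has the form in Proposition 2, with $G_i=(\Sigma^{-1/2}x_i,\varepsilon_i)$ and

$$h=\big(\Sigma^{1/2}(A+wc^\top)x,\ \sigma c^\top x\big),\qquad\nu=\big(\Sigma^{1/2}(a+bw),\ \sigma b\big).$$

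The infinite-prompt prediction is $f=\nu^\top h$. With $B=\Sigma(bA+ac^\top)$,

$$f-Y=(A^\top\Sigma a+bSc)^\top x+w^\top(B-I)x+b(w^\top\Sigma w-\tau)c^\top x .$$

The three terms are orthogonal in $L^2$, so

$$2\mathcal E_\infty=|A^\top\Sigma a+bSc|_\Sigma^2+|(B-I)\Sigma^{1/2}|^2+2\operatorname{tr}(\Sigma^2)\,b^2|c|_\Sigma^2 .\tag{5}$$

By (2), the difference $D_L=\mathcal E_L-\mathcal E_\infty$ satisfies

$$2D_L=\mathbb E\big[q_L(|h|^2)(|\nu|^2+2fY-f^2)-6k_L(|h|^2)f^2\big].\tag{6}$$

Proposition 2(i) shows that $D_L$ is smooth and that, on compact sets and for every order $j$,

$$|\nabla^jD_L(\theta)|\le C\,\mathbb E\big[q_L(|h|^2)(1+|w|+|x|)^C\big].\tag{7}$$

By Proposition 2(ii) and dominated convergence, $D_L\to0$ locally uniformly with all its derivatives. In particular, $\theta_L\to\theta_\infty$ uniformly on bounded time intervals.

Formulas (5) and (6) are invariant under $\theta\mapsto-\theta$. They are also invariant under $(a,c)\mapsto(-a,-c)$, as one sees by changing $w$ into $-w$.

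**Coordinates.** For $b\ne0$, set $\tilde a=a/b$, $\tilde c=bc$ and $\xi=(B-I,\tilde a,\tilde c)$. Then $(b,\xi)$ is a coordinate system, in which

$$2\mathcal E_\infty=\big|B^\top\tilde a+(S-|\tilde a|_\Sigma^2)\tilde c\big|_\Sigma^2+|(B-I)\Sigma^{1/2}|^2+2\operatorname{tr}(\Sigma^2)|\tilde c|_\Sigma^2 .\tag{8}$$

This function depends only on $\xi$ and has a positive definite Hessian at $\xi=0$. Fix $\rho\in(0,1)$ such that it is strongly convex on $|\xi|\le\rho$.

Define $u(\theta)>0$ by $u-\chi/u=\Delta(\theta)$. For fixed $|\xi|<1$, the expression

$$\Delta=b^2(1+|\tilde a|^2)-b^{-2}\big(|\Sigma^{-1}B-\tilde a\tilde c^\top|^2+|\tilde c|^2\big)$$

has a positive derivative in $b>0$ and range $\mathbb R$. So $(u,\xi)$ is a coordinate system on $\{b>0,|\xi|<1\}$, and $\vartheta(u)$ has coordinates $(u,0)$.

The gradient of $\Delta$ is tangent to the rescalings $(A/r,c/r,ra,rb)$, which preserve $\xi$ and $\mathcal E_\infty$. Thus the infinite-prompt flow conserves $u$, and $\nabla u$ is orthogonal to the gradient of every component of $\xi$. The flow therefore reads

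$$\dot u=-\omega\,\partial_u\mathcal E_L,\qquad\dot\xi=-G\,\nabla_\xi\mathcal E_L.\tag{9}$$

Here $G=D\xi\,D\xi^\top\succ0$ and $\omega=|\nabla u|^2=4|\theta|^2/(1+\chi/u^2)^2$ are smooth and independent of $L$. On the curve, $\omega=4u^3/(u^2+\chi)$.

### C.2 The risk near the curve

Direct differentiation gives

$$\frac{F'(u)}{F(u)}=\frac S{S(u-2)+\tau}-\frac{d+2}{u(u-2)}.$$

This has the sign of $(u-2)^2-d(u-2)-(d+2)\tau/S$. Hence $u_\star$ is the only critical point of $F$, and $F''(u_\star)>0$. Also, $F\to\infty$ and $F'/F\to-\infty$ as $u\downarrow2$.

Fix an interval $J=[u_-,u_+]\subset(0,\infty)$ containing $[2,u_\star]$ in its interior. Let $\psi_L(u)=\mathcal E_L(\vartheta(u))$.

**Lemma 1.** *On compact subsets of $(2,\infty)$, $L\psi_L\to F$ with all derivatives. Uniformly on $J$,*
$$\psi_L(u)\ge\max\{1/(CL),\,L^{-\Gamma(u)-o(1)}\}.$$
*There is $u_1\in(2,u_\star)$ such that $\psi_L'\le-\psi_L$ on $[u_-,u_1]$ for all large $L$.*

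*Proof.* At $\vartheta(u)$ we have $f=Y$ and $s:=|h|^2=|g|^2/u$, where $g=\Sigma^{-1/2}x$. Moreover, $\mathbb E[|\nu|^2\mid s]=uS$ and $\mathbb E[Y^2\mid s]=\tau us/d$. Inserting the density of $s$ into (6) gives

$$\psi_L(u)=c_d\,u^{d/2+1}\int_0^\infty W_L(s)\,s^{d/2-1}e^{-us/2}\,ds,\qquad W_L=\Big(S-\frac\tau d\Big)q_L+\frac\tau dv_L\ge0,\tag{10}$$

where $c_d>0$ depends only on $d$. Equivalently, $\psi_L=\frac u2\mathbb EW_L(s)$.

By Proposition 2, $LW_L(s)\to e^s(S+\tau s/d)$ and $LW_L(s)\le C(1+s)e^s$. For $u>2$,

$$\mathbb Ee^s=(1-2/u)^{-d/2},\qquad\mathbb E[se^s]=\tfrac du(1-2/u)^{-d/2-1}.$$

Dominated convergence in (10) and its derivatives proves the first claim.

Restricting (10) to $s\le1$ gives $\psi_L\ge1/(CL)$. Restricting it to the interval in Proposition 2(iv) gives $\psi_L(u)\ge L^{-(\gamma^2+u)/(2\gamma+1)-o(1)}$, uniformly on $J$. For $u\le2$ and $\gamma=\Gamma(u)$, we have $u=\gamma(1+\gamma)$, so the fraction equals $\Gamma(u)$. Taking $\gamma$ in arbitrarily fine finite grids proves the second claim.

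Finally, the Laplace transform of a nonnegative function is log-convex. By (10), the function $\psi_L'/\psi_L-(d+2)/(2u)$ is therefore nondecreasing. Choose $u_1\in(2,u_\star)$ with $F'(u_1)/F(u_1)<-2-(d+2)/(2u_-)$. For large $L$ and $u\in[u_-,u_1]$,

$$\frac{\psi_L'(u)}{\psi_L(u)}\le\frac{\psi_L'(u_1)}{\psi_L(u_1)}+\frac{d+2}{2u_-}\le-1.\qquad∎$$

Let $K=J\times\{|\xi|\le\rho\}$. For large $L$, the function $\mathcal E_L$ is uniformly strongly convex in $\xi$ on $K$. Its minimizer $\xi_L(u)$ tends to zero uniformly and is smooth in $u$. By uniqueness and the symmetry in $(a,c)$, this minimizer has $a=c=0$. Define the reduced risk

$$\phi_L(u)=\mathcal E_L(u,\xi_L(u)).$$

**Lemma 2.** *The following hold for large $L$.*

*(a) $L\phi_L\to F$ in $C^2$ on compact subsets of $(2,u_+]$.*

*(b) Uniformly on $J$, $\phi_L(u)=L^{-\Gamma(u)+o(1)}$ and $|\phi_L'(u)|\le L^{-\Gamma(u)+o(1)}$.*

*(c) On $[u_-,u_1]$, $-\phi_L'\ge\psi_L/2$.*

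*(d) There is $u_L\to u_\star$ such that $\phi_L'(u_L)=0$ and $\operatorname{sign}(u-u_L)\,\phi_L'(u)\ge|u-u_L|/(CL)$ on $J$.*

*Proof.* On the segment from $(u,0)$ to $(u,\xi_L(u))$, we have $c=0$ and $A=\Sigma^{-1}/\sqrt u+o(1)$. Hence $|h|^2\le(1+o(1))|g|^2/u$ there.

For small $\epsilon>0$, the exponent $\gamma=\Gamma(u)-\epsilon$ satisfies $\gamma(1+\gamma)\le u-\epsilon$. By (7) and Proposition 2(ii), the derivatives of $D_L$ of orders at most three are then bounded on the segment by $C_\epsilon L^{-\Gamma(u)+\epsilon}$. They are thus bounded by some $\delta=L^{-\Gamma(u)+o(1)}$, uniformly on $J$.

Since $\nabla_\xi\mathcal E_L(u,0)=\nabla_\xi D_L(u,0)$, strong convexity gives $\xi_L=O(\delta)$. Since $\mathcal E_\infty$ does not depend on $u$, we have at $(u,\xi_L(u))$

$$\xi_L'=-(\nabla_\xi^2\mathcal E_L)^{-1}\partial_u\nabla_\xi D_L=O(\delta),\qquad\phi_L'=\partial_uD_L,\qquad\phi_L''=\partial_u^2D_L+\partial_u\nabla_\xi D_L\cdot\xi_L' .$$

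Also, $\psi_L=D_L(\cdot,0)$ and $0\le\psi_L-\phi_L\le C|\xi_L|^2$. It follows that

$$\psi_L^{(j)}=O(\delta),\qquad\phi_L^{(j)}-\psi_L^{(j)}=O(\delta^2),\qquad j=0,1,2.$$

By Lemma 1, $\delta^2=o(\psi_L)$ uniformly on $J$. Claims (a), (b) and (c) now follow from that lemma. On $[u_1,u_+]$, claim (d) follows from (a) and the properties of $F$. On $[u_-,u_1]$, it follows from (c) and $\psi_L\ge1/(CL)$. ∎

Let $\theta_L^\star$ be the point with coordinates $(u_L,\xi_L(u_L))$. It is the only critical point of $\mathcal E_L$ in $K$, and the strict minimizer on $K$. In particular, enlarging $J$ does not change $\theta_L^\star$ once $L$ is large. Lemma 2 gives

$$\theta_L^\star\to\vartheta(u_\star),\qquad L\,\mathcal E_L(\theta_L^\star)\to F(u_\star).\tag{11}$$

### C.3 Proof of Theorem 2

**Convergence of the flow.** Take $J$ with $u_0$ in its interior. Fix $t_0$ such that $\theta_\infty(t_0)$ is interior to $K$ and $\mathcal E_\infty(\theta_\infty(t_0))<\min_{|\xi|=\rho}\mathcal E_\infty$. For large $L$, the same properties hold for $\theta_L(t_0)$ and $\mathcal E_L$. The flow therefore cannot leave $K$ through $\{|\xi|=\rho\}$.

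Write $(u(t),\xi(t))$ for the coordinates of $\theta_L(t)$, so that $u(t_0)\to u_0$. While the flow is in $K$, define

$$\eta=\big(\mathcal E_L(u,\xi)-\phi_L(u)\big)^{1/2}.$$

By strong convexity and smoothness, the quantities $\eta$, $|\xi-\xi_L(u)|$ and $|\nabla_\xi\mathcal E_L|$ are comparable, uniformly in $L$. Since $\partial_u\nabla_\xi\mathcal E_L\to0$ uniformly on $K$,

$$\partial_u\mathcal E_L=\phi_L'(u)+r,\qquad|r|\le\epsilon_L\eta,\qquad\epsilon_L\to0 .$$

Equation (9) gives

$$\frac d{dt}\eta^2=-\nabla_\xi\mathcal E_L^\top G\,\nabla_\xi\mathcal E_L-\omega r(\phi_L'+r).$$

The right side is $O(\eta)$, so $\eta$ is Lipschitz in time. For almost every $t$,

$$\dot\eta\le-\eta/C+C\epsilon_L|\phi_L'|,\qquad\dot u=-\omega\phi_L'+\zeta,\qquad|\zeta|\le C\epsilon_L\eta .\tag{12}$$

Let $Z=\eta+|u-u_L|$. For large $L$, the terms containing $\epsilon_L$ can be absorbed, and Lemma 2(d) yields

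$$\dot Z\le-\frac{\eta+|\phi_L'|}C\le-\frac Z{C'L}.\tag{13}$$

Integrating the first inequality bounds $\int\eta\,dt$ uniformly in $L$. Hence

$$\int|\zeta|\,dt=o(1).\tag{14}$$

The drift $-\omega\phi_L'$ points toward $u_L$. Combined with (14), this gives the following property.

> **(N)** Between any two times, the distance from $u(t)$ to an interval containing $u_L$ increases by at most $o(1)$.

Apply (N) to the segment joining $u(t_0)$ and $u_L$. It shows that $u$ never reaches $\partial J$, so the flow stays in $K$ for all $t\ge t_0$. Since $|\theta_L-\theta_L^\star|\le CZ$, inequality (13) proves (ii). The interval $[0,t_0]$ is covered by increasing $C$.

**Global optimality.** We use the following compactness property.

**Lemma 3.** *Let $L\to\infty$ along a sequence, and suppose that $\mathcal E_L(\theta^L)\le C/L$. Then a subsequence of $\theta^L$ converges to $\pm\vartheta(u)$ for some $u>0$.*

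*Proof.* Let $\bar y=(1-q_L)f$ and $\mathcal V$ be the mean and variance of the prediction given $(w,x)$. Then $\mathbb E(\bar y-Y)^2+\mathbb E\mathcal V\le C/L$. Along a subsequence, $\bar y\to Y$ almost everywhere. By (2) and Proposition 2(iii), for large $L$,

$$\mathcal V=q_L|\nu|^2+(q_L-6k_L-q_L^2)f^2\ge\frac{e^{|h|^2}}{2L}\big(|\nu|^2+\bar y^2\big)\qquad\text{whenever }|h|^2\le\tfrac18\ln L.\tag{15}$$

Let $N_L$ be the norm of the $(A,c)$ part of $\theta^L$. It is eventually nonzero, because $\bar y\to Y$. Along a further subsequence, $h/N_L$ converges to a nonzero polynomial in $(w,x)$, and this polynomial is nonzero almost everywhere.

Suppose that $N_L/\sqrt{\ln L}\to\infty$ along a subsequence. Write $\bar y=(f/|h|)\,\bar m(|h|)$, where $\bar m(r)=\mathbb Em$ in the notation of Section A.2. The entropy of the weights is at most $\ln L$, so

$$\mathbb E\max_ig_i-\frac{\ln L}r\le\bar m(r)\le\mathbb E\max_ig_i,\qquad\mathbb E\max_ig_i\asymp\sqrt{\ln L}.$$

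Since $h$ is linear in $x$, we get $\bar y(w,2x)/\bar y(w,x)=\bar m(2|h|)/\bar m(|h|)\to1$ almost everywhere. But $\bar y\to Y$ forces this ratio to tend to $2$. Therefore $N_L=O(\sqrt{\ln L})$.

It follows that (15) holds on a fixed small ball $\Omega$ around $(w,x)=0$. Hence

$$\mathbb E\big[\mathbf 1_\Omega\, e^{|h|^2}(|\nu|^2+\bar y^2)\big]\le C.$$

The term in $\bar y^2$ and Fatou's lemma show that $N_L$ is bounded. The term in $|\nu|^2$ bounds $(a,b)$, because $\mathbb E[\mathbf 1_\Omega|\nu|^2]$ is a positive definite quadratic form in $(a,b)$. So a subsequence of $\theta^L$ converges, and its limit is a zero of $\mathcal E_\infty$.

If the limit has $b\ne0$, then (5) shows that it equals $\pm\vartheta(b^2)$. If $b=0$, then (5) forces $\Sigma ac^\top=I$, so $d=1$ and $A=0$. In that case $|\nu|$ is a nonzero constant and $|h|^2\ge\Sigma c^2w^2x^2$, so $\mathbb E[e^{|h|^2}|\nu|^2]=\infty$. This contradicts (15) and Fatou's lemma. ∎

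Suppose that, for infinitely many $L$, some $\theta^L\ne\pm\theta_L^\star$ has risk at most that of $\theta_L^\star$. By (11) and Lemma 3, a subsequence converges, up to sign, to some $\vartheta(u)$. Enlarge $J$ to contain $u$ in its interior. The subsequence then eventually lies in $K$, where $\theta_L^\star$ is the strict minimizer. This contradiction proves (i). Part (iii) follows from (i), (ii) and (11). ∎

### C.4 Proof of Theorem 3

We keep the notation of Section C.3. By (12) and the uniform convergence $\xi_L\to0$,

$$|\xi(t)|\le Ce^{-t/C}+o(1),\qquad\text{uniformly for }t\ge t_0.\tag{16}$$

Equations (12) and (14) give two facts about the motion of $u$.

- If $|\phi_L'|\le v$ on an interval of fixed length, crossing that interval takes time at least $1/(Cv)$.
- If $-\phi_L'\ge v$ on $[u_-,u']$, then $u(t)\ge u'$ for some $t\le t_0+C/v$.

**(i)** Let $u_\gamma=\max\{u_0,\gamma(1+\gamma)\}$, and let $\epsilon>0$ be small. On $[u_\gamma+\epsilon,u_\gamma+2\epsilon]$ we have $\Gamma>\gamma$, so $|\phi_L'|=o(L^{-\gamma})$ by Lemma 2(b). This interval is not crossed before time $L^\gamma$.

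If $u_0>\gamma(1+\gamma)$, the same argument applies to $[u_0-2\epsilon,u_0-\epsilon]$. Otherwise $u_\gamma<2$, and Lemmas 1 and 2(c) give $-L^\gamma\phi_L'\to\infty$ uniformly on $[u_-,u_\gamma-\epsilon]$. Then $u\ge u_\gamma-\epsilon$ at some time $o(L^\gamma)$. By (N), it stays above $u_\gamma-2\epsilon$ afterwards.

In both cases, $u(t)\to u_\gamma$ uniformly on $[L^\gamma/2,L^\gamma]$. With (16), this gives the limit of the parameters. Integrating the first inequality of (12) over this time interval gives $\eta(L^\gamma)\le L^{-\Gamma(u_\gamma)+o(1)}$. Therefore

$$\mathcal E_L=\phi_L(u)+\eta^2=L^{-\Gamma(u_\gamma)+o(1)},\qquad\Gamma(u_\gamma)=\max\{\Gamma(u_0),\gamma\}.$$

**(ii)** Equation (3) has a unique solution. When $\bar u(0^+)=2$, this follows by separation of variables, since $F'\to-\infty$ at $2$.

Rescale time by $L$ in (12). By (14), (16), Lemma 2(a) and Grönwall's inequality, $u$ follows the differential equation in (3) on bounded rescaled intervals, starting from any time at which it tends to a value larger than $2$. This settles the case $u_0>2$.

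Suppose $u_0\le2$, and let $2+\epsilon\le u_1$. By (10), $u^{-d/2-1}\psi_L(u)$ is nonincreasing. So on $[u_-,2+\epsilon]$, for large $L$,

$$-\phi_L'\ge\psi_L/2\ge\frac{F(2+\epsilon)}{CL},$$

with $C$ independent of $\epsilon$. The flow thus reaches $2+\epsilon$ within rescaled time $C/F(2+\epsilon)+o(1)$, and follows the differential equation from there. As $\epsilon\downarrow0$, this delay tends to zero, and the solution started at $2+\epsilon$ tends to $\bar u$.

**(iii)** If $\gamma<\Gamma(u_0)$, the proof of (i) gives $u(t)\to u_0$ uniformly on $[t_0,L^\gamma]$. The first claim follows from (16) and convergence on bounded time intervals.

Now let $\gamma>\Gamma(u_0)$. If $u_0<2$, apply (i) with an exponent strictly between $\Gamma(u_0)$ and $\min\{\gamma,1\}$. If $u_0\ge2$, then $\gamma>1$, and we apply (ii) at $s=1$. Since $u_0\ne u_\star$, we have $\bar u(1)\ne u_0$. ∎

### C.5 Proof of Proposition 3

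All flows in this section have $L=\infty$. Start from $(u,\xi)$ with $|\xi|<\rho$ and $\mathcal E_\infty<\min_{|\xi|=\rho}\mathcal E_\infty$. By (8) and (9), the flow converges to $\vartheta(u)$. These starting points form an open neighborhood of the curve, so $\mathcal B$ is open.

**(a)** By symmetry, the condition $a=c=0$ is preserved. In an eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$,

$$\dot A_{ii}=b\lambda_i^2(1-b\lambda_iA_{ii}),\qquad\dot b=\sum_i\lambda_i^2A_{ii}-b\sum_{i,j}\lambda_i^2\lambda_jA_{ij}^2 .$$

The trajectory is bounded, because $|bA|$ is bounded by (5) and $b^2-|A|^2$ is constant. It therefore converges to a critical point.

While $b>0$, the entries $A_{ii}$ stay nonnegative, so $\dot b\ge-Cb$. Hence $b>0$ at all times. If $b\to0$, each $A_{ii}$ is eventually strictly increasing and has a positive limit. Then $\dot b$ has a positive limit, which is impossible. So the limit has $b>0$, and criticality in $A$ gives $b\Sigma A=I$.

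**(b)** Write $\mathcal E_\infty=\frac\tau2-\frac12\theta^\top H\theta+Q$, where

$$\tfrac12\theta^\top H\theta=b\operatorname{tr}(\Sigma^2A)+c^\top\Sigma^2a,\qquad Q=\tfrac12\mathbb Ef^2.$$

The form $Q$ is quartic, nonnegative and even in $(a,c)$. The largest eigenvalue of $H$ is $\Lambda=|\Sigma^2|$. For $d\ge2$ it is simple, and it exceeds the norm $\|\Sigma\|^2$ of $H$ on the $(a,c)$ block. Its unit eigenvector $e_1$ is a positive multiple of $(\Sigma^2/\Lambda,0,0,1)$.

Take $|\bar\theta|=1$ with $\langle\bar\theta,e_1\rangle\ne0$, and start from $\alpha\bar\theta$. Since $\theta\cdot\nabla Q=4Q\ge0$, we have $|\theta(t)|\le\alpha e^{\Lambda t}$. Duhamel's formula then gives

$$|\theta(t)-\alpha e^{tH}\bar\theta|\le C(\alpha e^{\Lambda t})^3.$$

Fix a small $\epsilon>0$, and define $t_\alpha$ by $\alpha e^{\Lambda t_\alpha}=\epsilon$. Evenness gives $|\nabla_{(a,c)}Q|\le C|\theta|^2|(a,c)|$. If $\|\Sigma\|^2+C\epsilon^2<\Lambda$, it follows that

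$$|(a,c)(t_\alpha)|\le\alpha e^{(\|\Sigma\|^2+C\epsilon^2)t_\alpha}\to0\qquad\text{as }\alpha\to0.$$

Every cluster point of the bounded family $\theta(t_\alpha)$ thus has $a=c=0$ and equals $\epsilon\langle\bar\theta,e_1\rangle e_1+O(\epsilon^3)$. For small $\epsilon$, it satisfies (a) up to sign. Since $\mathcal B$ is open, the claim follows.

**(c)** Bounded trajectories converge to critical points. For a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to a linearly unstable fixed point form a null set (Lee et al., 2019). We apply this to the time-one map. It then suffices to show that the Hessian has a negative eigenvalue at every critical point other than the points $\pm\vartheta(u)$.

Suppose first that $b=0$. The matrix $E=\Sigma ac^\top-I$ is nonzero because $d\ge2$. Criticality in $c$ gives $E^\top\Sigma a=0$. Vary $b$, and replace $A$ by $A+tE$. By (5), at $b=t=0$,

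$$\partial_t^2\mathcal E_\infty=0,\qquad\partial_b\partial_t\mathcal E_\infty=\operatorname{tr}(\Sigma E\Sigma E^\top)>0 .$$

So the Hessian is indefinite.

Suppose now that $b\ne0$. For fixed $\tilde a$, expression (8) is a strongly convex quadratic in $(B,\tilde c)$, and a critical point must minimize it. If $\tilde a=0$, the minimizer is $\xi=0$, which is a point $\pm\vartheta(u)$. Otherwise, the identity $\min_X\{|y+Xn|^2+|X|^2\}=|y|^2/(1+|n|^2)$ shows that the minimum of (8) is

$$\frac{|\tilde a|_\Sigma^2}{1+|\tilde a|^2+(S-|\tilde a|_\Sigma^2)^2/(2\operatorname{tr}\Sigma^2)} .$$

Along the ray $\sqrt t\,\tilde a$, the reciprocal of this minimum has the form $C_1/t+C_2+C_3t$ with $C_1>0$, so its second derivative is positive. Its first derivative vanishes at $t=1$ by criticality. Hence the risk has a negative second derivative along the curve of partial minimizers through the critical point. ∎
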